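# Bounds on the Order of Variational Sets Needed in Sensitivity Analysis for Linearly Constrained Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Khanh expressed the minima of the $m$th-order variational set of a perturbation map through $m$th-order variational sets of the constraint map. Their qualification condition makes the decision locally constant. We relax it to its one-scale form, keep their calmness and domination assumptions, and consider $q\ge2$ smooth objectives of $n$ linearly constrained variables. The formula, taken over all lower-order directions, survives if variational sets of the constraint map of order up to $\rho m$ are admitted. For fixed $q$, the least such $\rho$ grows at most polynomially in $n$ when $m=3$, with an exponent that must grow linearly with $q$. It is superpolynomial when $m=4$ and $q\ge4$, and exponential for every $m\ge5$. It equals one for all $n$ exactly when $m\le2$, or $q=2$ and $m\le4$.

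**Keywords** Vector optimization · Sensitivity analysis · Perturbation maps · Variational sets · Chain rules · Lower bounds

**Mathematics Subject Classification:** 90C31, 90C29, 49J53, 14P10

## 1 Introduction

A sensitivity formula for a constrained vector problem describes the efficient frontier in terms of the objective and the constraints. Tanino [2] obtained first-order formulas of this kind with contingent derivatives, and Shi [3] weakened the assumptions for passing from feasible values to the frontier. Anh and Khanh [1] treated all orders by means of the variational sets of [4]. Their Theorem 5.1 computes the minima of the $m$th-order variational set of the perturbation map from a variational set of the constraint map of the same order. Their Remark 5.1 invites improvements of this result. Tung [5] later gave related formulas for proper perturbation maps. Bao and Cao [6] proved second-order formulas under conditions that exclude certain recession directions.

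As printed, the qualification condition of [1] does not allow the decision to move at all (Remark 2.1). This paper studies how far the formula extends once that restriction is removed. We allow variational sets of the constraint map of order up to $\rho m$, and ask for the least factor $\rho=\rho(q,m,n)$ that works for all problems with $q\ge2$ smooth objectives and $n$ linearly constrained variables satisfying the assumptions of Sect. 2. We prove that

$$
\begin{aligned}
c_q\,n^{\lfloor (q-3)/2\rfloor}&\le\rho(q,3,n)\le(2n+1)^q &&(q\ge3),\\
2^{\sqrt{2n}-2}&\le\rho(q,4,n)\le(2n+1)^q\,2^n &&(q\ge4,\ n\ge4),\\
3\left\lfloor \tfrac{m-1}2\right\rfloor^{n-3}&\le\rho(q,m,n)\le(2n+1)^q(m-2)^n &&(m\ge5,\ n\ge3),
\end{aligned}
$$

where $c_q>0$. We also find all pairs $(q,m)$ for which no increase of order is needed.

Related ideas occur elsewhere. Higher-order feasible arcs and tangent sets of noninteger order are used in optimality conditions in [7, 8]. Connelly and Servatius [9] showed in rigidity theory that arcs with nonzero initial velocity can be insufficient. A fourth-derivative test for unconstrained minima, akin to Lemma 3.2, is given in [10].

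Effective curve selection [11] leads to bounds of the form $m^{O(n)}$, which do not distinguish order three from higher orders. Our upper bound draws on the low complexity of systems of few quadratic equations [12] and on counting critical points together with multipliers [13]. Our examples use the chains of powers familiar from Łojasiewicz inequalities [14]. At order four they also use a passage from quartics to cubics in the spirit of [15].

Sect. 2 sets up the problem. Sect. 3 contains the upper bounds and Sect. 4 the examples. In Sect. 5 we combine them and show that the examples also obstruct formulas of any other shape that are valid for semialgebraic constraints. Sect. 6 lists what remains open.

## 2 Preliminaries

All spaces are Euclidean, $K=\mathbb R^q_+$ with $q\ge2$, and $\operatorname{Min}A$ is the set of Pareto minima of $A$. A set $A$ has the domination property iff $A\subseteq\operatorname{Min}A+K$. All reference points are translated to the origin.

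Let $F$ be a set-valued map with $0\in F(0)$. For vectors $v_1,\dots,v_{m-1},v$, put

$$\gamma(t)=tv_1+\dots+t^{m-1}v_{m-1}+t^mv .$$

The variational set (of type 1) $V^m(F;v_1,\dots,v_{m-1})$ consists of those $v$ for which there are $t_k\downarrow0$, $u_k\to0$ and $y_k\in F(u_k)$ with $y_k=\gamma(t_k)+o(t_k^m)$. The singular variational set $V^{\infty(m)}(F;v_1,\dots,v_{m-1})$ consists of the limits of

$$\lambda_kt_k^{-m}(y_k-t_kv_1-\dots-t_k^{m-1}v_{m-1}),$$

where $\lambda_k,t_k\downarrow0$, $u_k\to0$ and $y_k\in F(u_k)$. We omit the directions when they are fixed.

Consider the minimization of $f:\mathbb R^n\to\mathbb R^q$ subject to $x\in X(u)$, where $u\in U$ is a parameter. Set

$$H(u)=f(X(u)),\qquad G(u)=\operatorname{Min}H(u),\qquad \widetilde X(u,y)=\{x\in X(u):f(x)=y\}.$$

**Definition 2.1** The data $(X,f,v_1,\dots,v_{m-1})$ form an *admissible problem* of size $(q,m,n)$ iff:

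(A1) the graph of $X$ is a convex polyhedron, $f$ is $C^\infty$, $0\in X(0)$, and $f(0)=0\in G(0)$;

(A2) $\widetilde X$ is calm around $(0,0)$, $\widetilde X(0,0)=\{0\}$, and $V^1(X)\cap\ker f'(0)=\{0\}$;

(A3) $H(u)$ has the domination property for $u$ near $0$, and either $V^m(H+K)$ has the domination property or $V^{\infty(m)}(H)\cap(-K)=\{0\}$.

The first two conditions in (A2) say that $|x|\le c|(u,y)|$ whenever $x\in\widetilde X(u,y)$ and $(u,y)$ is small.

**Remark 2.1** Assumption (A3) and the first two conditions in (A2) are taken from [1, Theorem 5.1]. Smoothness replaces the proto-variation assumption made there. Instead of the last condition in (A2), [1] requires that $a=0$ whenever

$$h_ka_k\in\widetilde X(u_k,t_kb_k),\qquad a_k\to a,\quad b_k\to0,\quad u_k\to0,\quad h_k,t_k\downarrow0 .$$

This forces $\widetilde X(u,y)\subseteq\{0\}$ near $(0,0)$. Indeed, suppose $0\ne x_k\in\widetilde X(u_k,y_k)$ with $(u_k,y_k)\to0$. Then $x_k\to0$, and the choice $h_k=|x_k|$, $t_k=|y_k|^{1/2}+1/k$ produces a unit vector $a$. If the requirement is imposed only for $h_k=t_k$, it becomes the last condition in (A2).

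Under (A3), Proposition 3.4 and Theorem 4.1 of [1] give

$$\operatorname{Min}V^m(G)=\operatorname{Min}V^m(H)=\operatorname{Min}V^m(H+K).\tag{1}$$

Moreover, $V^m(H)$ has the domination property. Under the first alternative in (A3), this follows from (1). Under the second, the closed sets $V^m(H)\cap(y-K)$ are compact, because an unbounded one would yield a unit vector in $V^{\infty(m)}(H)\cap(-K)$.

**Definition 2.2** An arc $w(s)=sw_1+\dots+s^Mw_M$ is *feasible of order $M$* iff $w_M\in V^M(X;w_1,\dots,w_{M-1})$. For an integer $r\ge1$, let $L_r$ be the set of $v$ such that

$$f(w(s))=\gamma(s^r)+o(s^{rm})$$

for some feasible arc of order $rm$. Let $\rho(q,m,n)$ be the least $R\ge1$ such that

$$\operatorname{Min}V^m(G)=\operatorname{Min}(L_1\cup\dots\cup L_R)\tag{2}$$

for all admissible problems of size $(q,m,n)$.

The set $L_1$ is the union of the lower variations of $f$ from [1, Definition 5.1] over all $w_1,\dots,w_{m-1}$ and all $w_m\in V^m(X;w_1,\dots,w_{m-1})$. Thus (2) with $R=1$ is the formula of [1, Theorem 5.1], with every choice of lower-order directions allowed. The number $\rho$ is nondecreasing in $q$ and $n$, since one can append zero objectives and variables fixed at zero.

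We use the following classical facts.

- **Hoffman's bound** [16]. The distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities, and the constant depends only on their matrix. In particular, if a linear form $\mu$ is nonnegative on a polyhedral cone $T$, then $\operatorname{dist}(z,T\cap\ker\mu)\le c\mu(z)$ on $T$.
- **Frank–Wolfe theorem** [17]. A quadratic function bounded below on a nonempty polyhedron attains its infimum there.
- **Semialgebraic curves** [18]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic curve has the form $\chi(t^{1/r})$ for small $t>0$, with $\chi$ analytic at $0$.
- **Bihomogeneous Bézout bound** [19]. Consider $d+q$ polynomial equations on $\mathbb C^d\times\mathbb C^q$ whose degrees in the two groups of variables are at most $(a_i,b_i)$. The number of nonsingular solutions is at most the coefficient of $\alpha^d\beta^q$ in $\prod_i(a_i\alpha+b_i\beta)$.

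**Lemma 2.1** *For an admissible problem, let $P$ be the polyhedral cone generated by $X(U)$.*

(i) *Every small $x\in P$ belongs to some $X(u)$ with $|u|\le c|x|$, and satisfies $|x|\le c|f(x)|$.*

(ii) *Feasible arcs lie in $P$ for small $s>0$. Conversely, if a smooth arc starts at $0$ and lies in $P$ for small $s>0$, then all its Taylor polynomials are feasible.*

(iii) *If $v\in V^m(H)$, there are $t_k\downarrow0$ and $x_k,\xi\in P$ such that*

$$x_k/t_k\to\xi,\qquad f(x_k)=\gamma(t_k)+o(t_k^m).\tag{3}$$

(iv) *Formula (2) holds iff $\operatorname{Min}V^m(G)\subseteq L_1\cup\dots\cup L_R$.*

*Proof* The polyhedron $X(U)$ coincides with $P$ near $0$, and Hoffman's bound provides $u$. Hence $V^1(X)=P$, and $P\cap\ker f'(0)=\{0\}$ gives the second estimate in (i).

A polynomial of degree at most $M$ that is bounded above by $o(s^M)$ along a sequence $s\downarrow0$ is nonpositive for all small $s>0$. Applying this to the inequalities defining $P$, and using (i), gives (ii).

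In (iii), calmness shows that the decisions realizing $v$ tend to $0$. By (i) they are $O(t_k)$, and we pass to a subsequence.

Finally, $L_r\subseteq V^m(H)$ by (i) and (ii). So (iv) follows from (1) and the domination property of $V^m(H)$. □

## 3 Lifting Variational Sets to the Decision Space

Throughout this section the problem is admissible. The first result applies to all points of $V^m(H)$, minimal or not.

**Theorem 3.1** *If $m\ge3$, every $v\in V^m(H)$ belongs to $L_r$ for some*

$$r\le(2n+1)^q(m-2)^n .$$

*Proof* Take $\xi$ as in (3). Let $\hat f$ be the Taylor polynomial of $f$ of degree $m-1$, and let $f_{[m]}$ be the Taylor term of degree $m$. Put

$$h(x,t)=\hat f(x)+t^mf_{[m]}(\xi)-\gamma(t).$$

When $x/t\to\xi$, we have $f(x)-\gamma(t)=h(x,t)+o(t^m)$.

Choose a face $E$ of $P$ of least dimension $d$ that contains a sequence with $x_k/t_k\to\xi$ and $h(x_k,t_k)=o(t_k^m)$, for some $t_k\downarrow0$. Then $\xi\in E$. If $d=0$, then $\gamma=0$ and $r=1$ works. Otherwise identify $\operatorname{span}E$ with $\mathbb R^d$, and for $a,x\in\mathbb R^d$ and $t>0$ define

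$$\Psi_a(x,t)=t^{-2}|x-t\xi-t^2a|^2+t^{-2m}|h(x,t)|^2 .$$

We have $\nabla_x\Psi_a=\nabla_x\Psi_0-2a$. The pairs $(a,t)$ for which $\Psi_a(\cdot,t)$ has a degenerate critical point form a semialgebraic set, which is null by the theorems of Sard and Fubini. Fix $a$ for which the corresponding set of $t$ is null, and hence finite.

Let $x(t)$ be a semialgebraic selection of minimizers of the coercive function $\Psi_a(\cdot,t)$ on $E$. The minimum value is semialgebraic and tends to zero along $t_k$, so it tends to zero as $t\downarrow0$. Therefore

$$x(t)/t\to\xi,\qquad h(x(t),t)=o(t^m).$$

Since $E$ has finitely many faces and $d$ is least, $x(t)$ lies in the relative interior of $E$ for small $t$. It is thus a nondegenerate critical point. Write $x(t)=\chi(t^{1/r})$ with $\chi$ analytic and $r$ least. Lemma 2.1(ii) gives $v\in L_r$.

It remains to bound $r$. The critical points of $\Psi_a(\cdot,t)$ correspond to the solutions $(x,\lambda)$ of

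$$x-t\xi-t^2a+\hat f'(x)^{\mathsf T}\lambda=0,\qquad h(x,t)-t^{2m-2}\lambda=0.\tag{4}$$

Eliminating $\lambda$ shows that the Jacobian determinant of (4) is a nonzero multiple of the Hessian determinant of $\Psi_a(\cdot,t)$.

By the identity theorem, $\chi(s)$ gives a solution of (4) with $t=s^r$ for every small complex $s\ne0$. This solution is nonsingular, because the determinant is a nonzero meromorphic function of $s$. Since $r$ is least, the $r$ points $\chi(\omega s)$ with $\omega^r=1$ are distinct for small $s>0$. They all belong to the same value of $t$.

System (4) has $d$ equations of bidegree at most $(m-2,1)$ and $q$ equations of bidegree at most $(m-1,1)$. Consequently,

$$r\le\sum_j\binom dj\binom qj(m-2)^{d-j}(m-1)^j\le(m-2)^n\sum_j\binom qj(2n)^j=(m-2)^n(2n+1)^q. \qquad\square$$

To find the cases in which $r=1$ suffices, we need two lemmas. The first is a version of the quadratic error bound in [20]. We prove it because we also need the polyhedral structure of the zero set.

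**Lemma 3.1** *Let a quadratic form $Q$ be nonnegative on a polyhedral cone $T$. There are finitely many polyhedral cones $Z_i\subseteq T$ on which $Q$ vanishes, and $c>0$, such that $\operatorname{dist}(z,\bigcup_iZ_i)\le c\sqrt{Q(z)}$ on $T$.*

*Proof* Since $T$ is a linear image of an orthant, we may assume $T=\mathbb R^N_+$. Let $B$ be the symmetric bilinear form of $Q$. For each index set $I$ containing the support of a nonzero zero of $Q$ in $T$, fix such a zero $a_I$. Since $Q(a_I+\varepsilon z)\ge0$ for $\varepsilon>0$ and $z\in T$, we have $B(a_I,z)\ge0$ on $T$.

If $z\in T$ has support $I$ and $a_I$ is defined, subtract the largest multiple of $a_I$ that leaves the vector in $T$. The support shrinks. Repeating this gives $z=\sum_I\tau_Ia_I+b$, where $\tau_I\ge0$ and $b$ lies in a face on which $Q$ vanishes only at $0$.

Choose $\delta>0$ so that $Q\ge\delta|\cdot|^2$ on all such faces and every positive $B(a_I,a_J)$ is at least $\delta$. All terms in the expansion of $Q(z)$ are nonnegative, so

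$$\delta|b|^2\le Q(z),\qquad \tau_I\tau_JB(a_I,a_J)\le Q(z).$$

Hence the $a_I$ with $\tau_I>\sqrt{Q(z)/\delta}$ are pairwise $B$-orthogonal. They generate one of finitely many cones on which $Q=0$. The remaining part of $z$ is $O(\sqrt{Q(z)})$. □

**Lemma 3.2** *Let $m\in\{3,4\}$, let $T$ be a polyhedral cone, and let*

$$\Phi(s,z)=\sum_{j=1}^ms^{j-m}\pi_j(z),$$

*where $\pi_j$ is a real polynomial of degree at most $j$. If the lower limit of $\Phi(s,z)$ as $s\downarrow0$ and $z\to0$ in $T$ is zero, then $\lim_{s\downarrow0}\Phi(s,sz)=0$ for some $z\in T$.*

*Proof* We first note the following sign property.

$(*)$ For small $z\in T$, the first nonzero number among $\pi_1(z),\dots,\pi_{m-1}(z)$, if there is one, is positive.

Otherwise $\Phi(s,z)\to-\infty$ as $s\downarrow0$ for arbitrarily small $z$.

Take $s_k\downarrow0$ and $z_k\to0$ in $T$ with $\Phi(s_k,z_k)\to0$. Then $\pi_1(0)=0$, so $\pi_1$ is linear, and it is nonnegative on $T$ by $(*)$. Let $z_k'$ be the projection of $z_k$ onto $T_1=T\cap\ker\pi_1$. Hoffman's bound gives

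$$\Phi(s_k,z_k)-\Phi(s_k,z_k')\ge s_k^{1-m}(1-o(1))\pi_1(z_k)\ge0 .$$

So we may assume $z_k\in T_1$. Now $\pi_2(0)=0$, and $\pi_2\ge0$ near $0$ in $T_1$. This implies $\pi_3(0)\le0$, while considering $\Phi(s,0)$ gives $\pi_3(0)\ge0$. For $m=3$, the choice $z=0$ completes the proof.

Let $m=4$. Write $\pi_2=\mu_2+Q$ and $\pi_3=\mu_3+\kappa$, where $\mu_2,\mu_3$ are the linear parts. We have $\mu_2\ge0$ on $T_1$. Projecting $z_k$ onto $T_2=T_1\cap\ker\mu_2$ decreases $\Phi$ by at least $s_k^{-2}(1-o(1))\mu_2(z_k)$, so we may assume $z_k\in T_2$. On $T_2$ we have $Q\ge0$ and

$$\Theta(z):=\lim_{s\downarrow0}\Phi(s,sz)=Q(z)+\mu_3(z)+\pi_4(0)\ge0 .$$

By the Frank–Wolfe theorem, it suffices to show that $\inf_{T_2}\Theta=0$. Since

$$\Theta(z_k/s_k)=\Phi(s_k,z_k)-\kappa(z_k)/s_k+o(1),$$

it is enough to prove $\kappa(z_k)\ge-o(s_k)$.

By Lemma 3.1, along a subsequence $z_k=a_k+b_k$, where $|b_k|\le c\sqrt{Q(z_k)}$ and $a_k$ lies in a fixed polyhedral cone $Z\subseteq T_2$ on which $Q=0$. By $(*)$, $\pi_3\ge0$ near $0$ in $Z$. Hence $\mu_3\ge0$ on $Z$, and $\kappa\ge0$ near $0$ in $Z\cap\ker\mu_3$. The distance from $z_k$ to the latter cone is $O(|b_k|+\mu_3(a_k))$. As $\kappa'(0)=0$, we obtain

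$$\kappa(z_k)\ge-o(1)\,\bigl(|b_k|+\mu_3(a_k)\bigr).\tag{5}$$

Therefore, for some constant $C$ and large $k$,

$$c^{-2}|b_k|^2-Cs_k|b_k|+\tfrac12s_k\mu_3(a_k)\le Q(z_k)+s_k\pi_3(z_k)=O(s_k^2).$$

It follows that $|b_k|$ and $\mu_3(a_k)$ are $O(s_k)$, and (5) gives the required estimate. □

**Theorem 3.2**

(i) *If $m\le2$, or if $m\in\{3,4\}$ and $v_1=0$, then $V^m(H)=L_1$.*

(ii) *If $q=2$ and $m\le4$, then $\operatorname{Min}V^m(G)=\operatorname{Min}L_1$.*

*Proof* (i) Let $v\in V^m(H)$, take the sequences in (3), and put $A=f'(0)$. For $m=1$, use the arc $t\xi$.

For $m=2$, the vectors $z_k=(x_k-t_k\xi)/t_k^2$ lie in the tangent cone $T$ to $P$ at $\xi$, and $Az_k\to v-f_{[2]}(\xi)$. The cone $AT$ is polyhedral, so this limit equals $Az$ for some $z\in T$. Use the arc $t\xi+t^2z$.

Now let $m\in\{3,4\}$ and $v_1=0$. By Lemma 2.1(i), we may assume $x_k/t_k^2\to\eta$, where $A\eta=v_2$. Let $T$ be the tangent cone to $P$ at $\eta$, and put $z_k=(x_k-t_k^2\eta)/t_k^3\in T$. If $m=3$, then $Az_k\to v$, and we use $t^2\eta+t^3z$ with $z\in T$ and $Az=v$. If $m=4$, then

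$$Az_k=v_3+t_k\bigl(v-f_{[2]}(\eta)\bigr)+o(t_k).$$

The polyhedral cone $AT$ therefore contains $v_3+t(v-f_{[2]}(\eta))$ for $t$ in an interval $[0,t_0]$. Choosing preimages of the endpoints lifts this segment to a segment $z+tz'$ in $T$. Use the arc $t^2\eta+t^3z+t^4z'$.

Each of these arcs lies in $P$ for small $t$, so $v\in L_1$.

(ii) By (i), we may assume $m\in\{3,4\}$ and $v_1\ne0$. Let $v\in\operatorname{Min}V^m(G)$. Choose $e\in K$ independent of $v_1$, and write $y=y^{(1)}v_1+y^{(2)}e$. The function $\gamma^{(1)}$ is invertible near $0$. Put

$$\tau(x)=(\gamma^{(1)})^{-1}(f^{(1)}(x)),\qquad g(x)=f^{(2)}(x)-\gamma^{(2)}(\tau(x)).$$

These functions are smooth near $0$, and

$$f(x)=\gamma(\tau(x))+g(x)e.\tag{6}$$

The vector $\xi$ in (3) lies in the polyhedron $\Delta=\{x\in P:(Ax)^{(1)}=1\}$. Let $T$ be the tangent cone to $\Delta$ at $\xi$. For small $z\in T$, we have $\xi+z\in\Delta$ and $\tau(s(\xi+z))=s+O(s^2)$.

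Consider the lower limit of $s^{-m}g(s(\xi+z))$ as $s\downarrow0$ and $z\to0$ in $T$. It is at most zero by (3), with $s_k=(Ax_k)^{(1)}$. If it were negative, (6) and Lemma 2.1(i) would give $v-\varepsilon e\in V^m(H+K)$ for some $\varepsilon>0$, contrary to (1). So it is zero.

Apply Lemma 3.2 with $\pi_j(z)=g_{[j]}(\xi+z)$, where $g_{[j]}$ is the Taylor term of degree $j$. We obtain an arc $x(s)=s\xi+s^2z$ in $P$ with $g(x(s))=o(s^m)$. Reparametrize it by $t=\tau(x(s))$. By (6) and Lemma 2.1(ii), $v\in L_1$. Lemma 2.1(iv) completes the proof. □

## 4 Lower Bounds for Perturbation Maps

All examples in this section have the same constraint map,

$$X(u)=\{(u,u\xi):\xi\in[0,1]^{n-1}\}\quad(0\le u\le1),\qquad X(u)=\emptyset\ \text{ otherwise}.\tag{7}$$

Its graph is a polytope. We write decisions as $x=(u,u\xi)$. If $h$ is a polynomial of degree at most $j$, then $u^jh(\xi)$ is a polynomial in $x$.

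We always take $v_1=e_1-e_q$ and $v_2=\dots=v_{m-1}=0$, where the $e_i$ are the unit vectors. Thus $\gamma(t)=tv_1+t^mv$.

**Lemma 4.1** *Let $f$ be a polynomial map with $f(0)=0$ and first component $u$. Let $v\in\mathbb R^q$, let $\theta$ be a coordinate of $\xi$, and let $R\ge1$ be an integer. Suppose that:*

(a) *all $H(u)$ lie in a closed, possibly nonconvex cone $D$ with $D\cap(-K)=\{0\}$ and $D+\mathbb Rv_1+\mathbb Rv=D$;*

(b) *$\gamma(t)\in H(t)$ for small $t>0$;*

(c) *$\theta^R/u\to1$ along every sequence $x_k\in X(U)$ with $f(x_k)=\gamma(t_k)+o(t_k^m)$ and $t_k\downarrow0$.*

*Then the problem is admissible, $v\in\operatorname{Min}V^m(G)$, and $v\in L_r$ only if $R$ divides $r$. Hence $\rho(q,m,n)\ge R$.*

*Proof* Conditions (A1) and (A2) follow from $|x|\le\sqrt n\,u$. The sets $H(u)$ are compact. By (a), $D$ contains both $V^{\infty(m)}(H)$ and $V^m(H)-v$. So (A3) holds, and (b) and (1) give $v\in\operatorname{Min}V^m(G)$.

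Along an arc showing that $v\in L_r$, the coordinate $\theta$ is a rational function of $s$. By (c), $\theta^R\sim u\sim s^r$. Comparing orders at $s=0$ shows that $R$ divides $r$. □

The next proposition turns a system of $k$ equations and one penalty function into a problem with $k+3$ objectives.

**Proposition 4.1** *Let $m\ge3$ and $k\ge0$, and let $h_1,\dots,h_k,\psi$ be polynomials in $\xi$ of degree at most $m-1$. Let $\theta,\zeta$ be coordinates of $\xi$. Suppose that, for an integer $N\ge1$ and some $c>0$,*

$$(\zeta-\theta^N)^2\le c\Bigl(\psi+\tfrac12\sum_i|h_i|\Bigr)\quad\text{on }[0,1]^{n-1}.\tag{8}$$

*Suppose also that $\theta$ takes every sufficiently small positive value on the common zero set of $h_1,\dots,h_k,\psi$ in this cube. Then $\rho(k+3,m,n)\ge2N$.*

*Proof* Put $q=k+3$, $v=e_2-e_q$ and

$$f=\bigl(u,\ u^{m-1}\zeta^2,\ u^{m-1}h_1,\dots,u^{m-1}h_k,\ f_q\bigr),$$

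where $f_q$ is chosen so that the components sum to $u^{m-1}\psi$. By (8), every $H(u)$ lies in

$$D=\Bigl\{y:\ \sum_{i=1}^qy_i+\tfrac12\sum_{i=3}^{k+2}|y_i|\ge0\Bigr\},$$

and this cone satisfies (a). A common zero with $\theta=t^{1/(2N)}$ has $\zeta^2=t$ by (8), which gives (b).

If $f(x)=\gamma(t)+o(t^m)$, then $u\sim t$ and $\zeta^2\sim t$, while $\psi$ and all $h_i$ are $o(t)$. By (8), $\theta^N=\zeta+o(\sqrt t)$. Thus (c) holds with $R=2N$. □

**Example 4.1** (three objectives) Take $n=2$, $k=0$, $\psi=0$, $\theta=\zeta=\xi$ and $N=1$. Then

$$\rho(3,m,2)\ge2\qquad(m\ge3).$$

**Example 4.2** (polynomial growth at order three) Let $b\ge1$ and $l\ge2$. A *block* consists of coordinates $z_1,\dots,z_l,\alpha,\beta$. With sums over $1\le i<l$, define the quadratics

$$h'=\alpha-\sum z_i^2,\qquad h''=\beta+z_1\alpha-2\sum z_iz_{i+1},\qquad \phi=\sum z_{i+1}^2-z_1\beta .$$

Expansion gives

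$$\sum(z_{i+1}-z_1z_i)^2=\phi+z_1h''-z_1^2h'.\tag{9}$$

On the cube, the right side is at most $\phi+|h'|+|h''|$.

Take $b$ blocks, and identify $z_l$ in each block with $z_1$ in the next. Let $\theta$ be $z_1$ of the first block and $\zeta$ be $z_l$ of the last. Let $h_1,\dots,h_{2b}$ be all the polynomials $h',h''$, and let $\psi$ be half the sum of the polynomials $\phi$.

In each block, $|z_l-z_1^l|\le\sum|z_{i+1}-z_1z_i|$. Since powers are Lipschitz on $[0,1]$, identity (9) gives (8) with $N=l^b$.

For small $\theta>0$, a common zero in the cube is obtained by setting $z_i=z_1^i$, $\alpha=\sum z_i^2$ and $\beta=z_1\alpha$ in each block. There are $1+b(l+1)$ coordinates. Hence

$$\rho\bigl(2b+3,\ 3,\ 2+b(l+1)\bigr)\ge2l^b .$$

**Example 4.3** (superpolynomial growth at order four) Let $l\ge1$. Use the coordinates $z_1,\dots,z_{l+1}$, $\sigma$, and $Y_{ij}$ for $1\le i<j\le l$. Put $z=(z_1,\dots,z_l)^{\mathsf T}$, and complete $Y$ to a symmetric matrix by setting $Y_{ii}=z_{i+1}$. With the Frobenius norm, define

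$$h_1=\sigma-|z|^2,\qquad \phi=\|Y\|^2-2z^{\mathsf T}Yz+\sigma^2 .$$

Both have degree at most three. On the cube,

$$\sum_{i=1}^l(z_{i+1}-z_i^2)^2\le\|Y-zz^{\mathsf T}\|^2=\phi-(\sigma+|z|^2)h_1\le\phi+(l+1)|h_1| .$$

So (8) holds with $\psi=\phi/(2l+2)$, $\theta=z_1$, $\zeta=z_{l+1}$ and $N=2^l$. The required common zeros are given by $z_{i+1}=z_i^2$, $Y=zz^{\mathsf T}$ and $\sigma=|z|^2$. Hence

$$\rho\bigl(4,\ 4,\ \tfrac12l(l+1)+3\bigr)\ge2^{l+1}.$$

By Theorem 3.2, two objectives cause no loss up to order four. At order five the loss is already exponential, even when the perturbation map is linear on its domain.

**Example 4.4** (exponential growth with two objectives) Let $m\ge5$, $n\ge3$ and $d=\lfloor(m-1)/2\rfloor$. Take $v=0$ and $f=(u,\,g-u)$, where

$$g=u^{m-2}\xi_1^3+u^{m-1}\Bigl(\xi_2^3-3\xi_1\xi_2+\sum_{i=2}^{n-2}(\xi_i-\xi_{i+1}^d)^2\Bigr)+u^m .$$

This is a polynomial in $x$, because $m-2\ge3$ and $m-1\ge2d$. For $u>0$, put $\alpha=u^{-2/3}\xi_1$ and $\beta=u^{-1/3}\xi_2$. Factoring $\alpha^3+\beta^3+1-3\alpha\beta$ gives

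$$\frac g{u^m}=\frac{\alpha+\beta+1}2\bigl[(\alpha-\beta)^2+(\alpha-1)^2+(\beta-1)^2\bigr]+\frac1u\sum_{i=2}^{n-2}(\xi_i-\xi_{i+1}^d)^2 .$$

Thus $g\ge0$, with equality at $\xi_1=u^{2/3}$ and $\xi_i=u^{1/(3d^{i-2})}$ for $i\ge2$. So $G(u)=\{(u,-u)\}$ for $0\le u\le1$. Conditions (a) and (b) of Lemma 4.1 hold with $D=\{y:y_1+y_2\ge0\}$.

If $f(x)=\gamma(t)+o(t^m)$, then $g=o(u^m)$. This gives $\xi_2\sim u^{1/3}$ and $\xi_{i+1}^d=\xi_i+o(\sqrt u)$ for $i\ge2$. By induction, $\xi_i\sim u^{1/(3d^{i-2})}$ for $i\ge2$. So (c) holds with $\theta=\xi_{n-1}$ and $R=3d^{n-3}$, and

$$\rho(2,m,n)\ge3d^{n-3}.$$

## 5 Consequences for Constrained Vector Optimization

**Theorem 5.1** *For admissible problems with $q\ge2$ objectives, the following hold.*

(i) *$\rho(q,m,n)=1$ for all $n$ iff $m\le2$, or $q=2$ and $m\le4$.*

(ii) *For each $q\ge3$, there is $c_q>0$ such that*
$$c_q\,n^{\lfloor(q-3)/2\rfloor}\le\rho(q,3,n)\le(2n+1)^q .$$

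(iii) *For $q\ge4$ and $n\ge4$,*
$$2^{\sqrt{2n}-2}\le\rho(q,4,n)\le(2n+1)^q\,2^n .$$

(iv) *For $m\ge5$ and $n\ge3$,*
$$3\left\lfloor\tfrac{m-1}2\right\rfloor^{n-3}\le\rho(q,m,n)\le(2n+1)^q(m-2)^n .$$

*Proof* The upper bounds follow from Theorem 3.1 and Lemma 2.1(iv). For the lower bounds we use the monotonicity of $\rho$ in $q$ and $n$.

Assertion (i) follows from Theorem 3.2 and Examples 4.1 and 4.4.

The lower bound in (ii) is trivial for $q\le4$. For $q\ge5$ and large $n$, apply Example 4.2 with $b=\lfloor(q-3)/2\rfloor$ and $l=\lfloor(n-2)/b\rfloor-1$. Small $n$ are covered by decreasing $c_q$.

For (iii), take the largest $l$ with $l(l+1)/2+3\le n$. Then $2n\le(l+3)^2$, and Example 4.3 applies.

The lower bound in (iv) is Example 4.4. □

One might hope to avoid the high orders by a formula of a different shape from (2). The next result excludes this for any formula that also covers semialgebraic constraints.

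**Theorem 5.2** *In the setting of Lemma 4.1, and hence in each of Examples 4.1–4.4, there is a constraint map $X'$ with compact semialgebraic graph such that:*

(i) *the problem $(X',f)$ satisfies (A2) and (A3);*

(ii) *$X$ and $X'$ have the same variational sets of type 1 at the origin, for all directions and all orders less than $R$;*

(iii) *$v\in\operatorname{Min}V^m(G)$, whereas $v\notin V^m(G')$ for the perturbation map $G'$ of $(X',f)$.*

*Proof* Obtain $X'$ from (7) by deleting the relatively open set of points with $u>0$ and $u/2<\theta^R<2u$. Assertion (i) is checked as in Lemma 4.1. Assertion (iii) follows from that lemma and its condition (c).

For (ii), the variational sets of $X'$ are contained in those of $X$. Conversely, let $w\ne0$ be feasible for $X$ of order $M<R$. Along $w$, the function $u$ vanishes at $s=0$ to an order between $1$ and $R-1$. The rational function $\theta^R/u$ is therefore either identically zero or of nonzero order at $s=0$, so it tends to $0$ or $\infty$. Thus $w$ avoids the deleted set for small $s$ and is feasible for $X'$. The zero arc is feasible for both maps. □

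**Example 5.1** (linear constraints are needed in Theorem 3.2(ii)) For $0\le u\le1$, let

$$X(u)=\{(u,x_1,x_2):0\le x_1\le u,\ |x_1^2-u^3|\le x_2\le u\},$$

and let $X(u)=\emptyset$ otherwise. Take $f=(u,\,x_2-u)$, $m=3$, $v_1=(1,-1)$ and $v_2=0$. The sets $H(u)$ are compact and lie in $\{y_1+y_2\ge0\}$, and (A2) and (A3) hold.

Here $G(u)=\{(u,-u)\}$, so $0\in\operatorname{Min}V^3(G)$. An arc showing that $0\in L_1$ would satisfy $x_1^2\sim t^3$ along a sequence $t\downarrow0$. This is impossible for a polynomial $x_1(t)$.

## 6 Conclusion

When the decision is allowed to move, the constrained sensitivity formula of [1] can be retained for smooth objectives and linear constraints, at the price of using higher-order variational sets of the constraint map. For a fixed number of objectives, this price is at most polynomial in the number of variables at order three. In the worst case it is superpolynomial at order four with at least four objectives, and exponential from order five on.

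Three questions on the type of growth remain open. We have not determined whether $\rho(3,4,n)$ is polynomially bounded, and $(q,m)=(3,4)$ is the only pair for which Theorem 5.1 leaves this undecided. We also do not know whether the growth at order four is exponential in $n$ for some fixed $q$, or whether $\rho(q,3,n)$ is bounded in $n$ for $q=3,4$.
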